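# A Short Proof of the Chen–Xiang Error Bounds for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Xiang estimated the error in a P-matrix linear complementarity problem through the inverses of the matrices $I-D+DM$, where $D$ is diagonal with entries in $[0,1]$. Their main computable bound, for an H-matrix $M$ with positive diagonals, was derived from Neumann series. We prove it, entrywise and in every $p$-norm, from one inequality that is checked row by row. The only property of H-matrices used is their definition. The same idea gives a short proof of their $\infty$-norm comparison with the Mathias–Pang bound for P-matrices, and a closed formula for the $1$-norm error coefficient of an M-matrix.

**Keywords** error bounds · linear complementarity problems · H-matrix · P-matrix

**Mathematics Subject Classification** 90C33 · 65G20 · 65G50

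## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a zero $x^*$ of the natural residual

$$r(x):=\min(x,\,Mx+q),$$

where the minimum is componentwise. Three classes of matrices will appear.

- $M$ is a *P-matrix* if $c(M):=\min_{\|z\|_\infty=1}\max_i z_i(Mz)_i$ is positive.
- $M$ is an *M-matrix* if its off-diagonal entries are nonpositive and $M^{-1}\ge0$.
- $M$ is an *H-matrix* if its comparison matrix $\tilde M$, given by $\tilde M_{ii}=|M_{ii}|$ and $\tilde M_{ij}=-|M_{ij}|$ for $i\ne j$, is an M-matrix.

Every M-matrix is an H-matrix with positive diagonals, and every such H-matrix is a P-matrix. For a P-matrix, $x^*$ exists and is unique [2]. We need these facts only to speak of $x^*$ and to relate the three classes.

For a P-matrix, Mathias and Pang [5] showed that

$$\|x-x^*\|_\infty\le\frac{1+\|M\|_\infty}{c(M)}\,\|r(x)\|_\infty. \tag{1.1}$$

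For an H-matrix with positive diagonals and any vector $b>0$, they also obtained the computable coefficient

$$\mu(b):=(1+\|M\|_\infty)\,\frac{\big(\max_i(\tilde M^{-1}b)_i\big)^2}{(\min_i b_i)\big(\min_i(\tilde M^{-1}b)_i\big)}. \tag{1.2}$$

Write

$$A_d:=I-D+DM,\qquad D=\mathrm{diag}(d),\quad d\in[0,1]^n.$$

Chen and Xiang [1] proved that, for a P-matrix and $1\le p\le\infty$,

$$\|x-x^*\|_p\le\max_{d\in[0,1]^n}\|A_d^{-1}\|_p\,\|r(x)\|_p. \tag{1.3}$$

Their main theorem [1, Theorem 2.1] makes this bound computable. If $M$ is an H-matrix with positive diagonals and $\Lambda$ is its diagonal part, then

$$\max_{d\in[0,1]^n}\|A_d^{-1}\|_p\le\|\tilde M^{-1}\max(\Lambda,I)\|_p. \tag{1.4}$$

The proof of (1.4) in [1] treats M-matrices first and H-matrices afterwards. It uses a splitting of $A_d$, two scalar maximizations, the convergence theorem for regular splittings, the monotonicity of the spectral radius and a termwise comparison of Neumann series. Zhang, Chen and Xiu [11] extended the bound to the extended vertical LCP. The shortest earlier proof that we know is that of Wu and Wang [9, Theorem 3.2]. It merges the two cases, but it still rests on the splitting, a spectral radius condition and the series. Zamani and Hladík [10] reached related bounds through absolute value equations, using Neumann series and results on interval matrices.

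In this paper we prove (1.4) without any of these tools. We show directly that

$$\tilde M|z|\le\max(\Lambda,I)\,|A_dz|\qquad\text{for all }z\in R^n, \tag{1.5}$$

and multiply by $\tilde M^{-1}\ge0$. The nonsingularity of $A_d$ comes out as a consequence. The complete argument is the proof of Theorem 2.1, which depends on no other result.

Inequality (1.5) is modelled on the classical estimate $\tilde M|z|\le|Mz|$, which underlies Ostrowski's bound $|M^{-1}|\le\tilde M^{-1}$ for H-matrices [7]. Our contribution is to compare $A_d$ with the fixed matrix $\tilde M$ one row at a time, so that the comparison matrix of $A_d$ never has to be studied. Componentwise error bounds that improve on (1.4) were given by Wang and Yuan [8]. We know that paper only through its announced results, and we claim no priority for componentwise estimates.

Theorems 2.2–2.4 recover the other three theorems of [1], under the same numbers. Theorem 2.2 also sharpens (1.4) and evaluates its left side when $M$ is an M-matrix and $p=1$. Section 3 contains two examples.

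**Notations:** Absolute values, inequalities, $\max$ and $\min$ are entrywise, and $u_+=\max(u,0)$. The $j$th unit vector is $e_j$, and $e=e_1+\dots+e_n$. The symbol $\|\cdot\|$ stands for any $p$-norm, $1\le p\le\infty$, and for the matrix norm it induces. Maxima over $d$ are taken over $[0,1]^n$.

## 2 Short proofs of the error bounds

The $i$th entry of $A_dz$ is $(1-d_i)z_i+d_i(Mz)_i$. Therefore $y=A_dz$ for some $d\in[0,1]^n$ if and only if

$$y_i\ \text{ lies between }\ z_i\ \text{ and }\ (Mz)_i\quad\text{for every } i. \tag{2.1}$$

This is the only property of $A_d$ needed for the upper bounds.

Let $x^*$ solve $\mathrm{LCP}(M,q)$, and put $w^*=Mx^*+q$ and $z=x-x^*$. Then

$$r_i(x)=\min\big(x_i^*+z_i,\ w_i^*+(Mz)_i\big),\qquad\min(x_i^*,w_i^*)=0.$$

Replacing both increments $z_i$ and $(Mz)_i$ by the smaller one, and then by the larger one, shows that $y=r(x)$ satisfies (2.1). This gives the identity of [1],

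$$r(x)=A_d(x-x^*)\quad\text{for some }d\in[0,1]^n. \tag{2.2}$$

**Theorem 2.1** *Let $M$ be an H-matrix with positive diagonals. For every $d\in[0,1]^n$, the matrix $A_d$ is nonsingular and*

$$|A_d^{-1}|\le\tilde M^{-1}\max(\Lambda,I),\qquad\|A_d^{-1}\|\le\|\tilde M^{-1}\max(\Lambda,I)\|.$$

*Proof* Let $z\in R^n$ and $y=A_dz$, and fix $i$. The $i$th row of (1.5) is unchanged when $z$ is replaced by $-z$, so we may assume $z_i\ge0$. Then

$$(\tilde M|z|)_i=M_{ii}z_i-\sum_{j\ne i}|M_{ij}||z_j|\le\min\big(M_{ii}z_i,\ (Mz)_i\big). \tag{2.3}$$

By (2.1), either $z_i\le y_i$ or $(Mz)_i\le y_i$. In both cases the right side of (2.3) is at most $\max(M_{ii},1)|y_i|$. This proves (1.5), and multiplication by $\tilde M^{-1}\ge0$ gives

$$|z|\le\tilde M^{-1}\max(\Lambda,I)\,|y|. \tag{2.4}$$

Thus $y=0$ forces $z=0$, and $A_d$ is nonsingular. Taking $y=e_j$ in (2.4) gives the first bound, and taking norms gives the second. ∎

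**Remark 1.** Under the hypothesis of Theorem 2.1, (2.2) and (2.4) yield

$$|x-x^*|\le\tilde M^{-1}\max(\Lambda,I)\,|r(x)|\qquad\text{for all }x\in R^n.$$

Theorem 2.1 completes the proof of (1.4). We next refine it by means of a standard maximum principle.

**Lemma 2.1** *If $K$ is an M-matrix and $\min(u,Ku)\le0$, then $u\le0$.*

*Proof* The off-diagonal entries of $K$ are nonpositive. Hence $(Ku_+)_i\le0$ when $u_i\le0$, and $(Ku_+)_i\le(Ku)_i\le0$ when $u_i>0$. Multiplying $Ku_+\le0$ by $K^{-1}\ge 0$ gives $u_+=0$. ∎

Let $G=\tilde M^{-1}$, where $M$ is an H-matrix with positive diagonals. Since $1=(\tilde MG)_{jj}\le M_{jj}G_{jj}$, the matrix

$$S:=\mathrm{diag}(1/G_{11},\dots,1/G_{nn})$$

is well defined and satisfies $S\le\Lambda$. The numbers $1/G_{jj}$ play a similar part in the Hansen–Bliek–Rohn–Ning–Kearfott enclosure for interval systems; see [6].

**Theorem 2.2** *Let $M$ be an H-matrix with positive diagonals. Then*

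$$|A_d^{-1}|\le G\max(S,I)\qquad\text{for all }d\in[0,1]^n. \tag{2.5}$$

*If $M$ is an M-matrix, then moreover*

$$\max_d\|A_d^{-1}\|_1=\|G\max(S,I)\|_1=\max_{v\in V}f(v), \tag{2.6}$$

*where $V=\{v\ge0: M^Tv\le e\}$ and $f(v)=\max_j(e+v-M^Tv)_j$.*

*Proof* Let $y=A_dz$. By (2.1) and (2.3), with the same normalization of signs in each row,

$$\min(|z|,\tilde M|z|)\le|y|.$$

Put $w=G\max(S,I)|y|$. Then $\tilde Mw\ge|y|$ and $w_i\ge G_{ii}S_{ii}|y_i|=|y_i|$. Lemma 2.1, applied to $K=\tilde M$ and $u=|z|-w$, gives $|z|\le w$. The choice $y=e_j$ proves (2.5).

Now let $M$ be an M-matrix, so that $G=M^{-1}$. The $j$th column of $A_d^{-1}$ is $Ge_j$ for $d=e$. It is $Ge_j/G_{jj}$ for $d=e-e_j$, as multiplication by $A_d$ shows. Hence each column of the bound (2.5) is attained, which proves the first equality in (2.6).

For the second equality, put $g=G^Te$. The $j$th column sum of $G\max(S,I)$ is $g_j\max(1,1/G_{jj})$. For $v\in V$, let $s=e-M^Tv\ge0$, so that $v=g-G^Ts$ and $f(v)=\max_j(v_j+s_j)$. Since $v_j+G_{jj}s_j\le g_j$, we have

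$$v_j+s_j\le g_j\max(1,1/G_{jj}).$$

The choice $s=0$ gives $v=g\in V$ and $v_j+s_j=g_j$. The choice $s=(g_j/G_{jj})e_j$ gives $v_j=0$ and $v_j+s_j=g_j/G_{jj}$. In the latter case $(M^Tv)_i=1$ for $i\ne j$, so Lemma 2.1 with $K=M^T$ and $u=-v$ shows that $v\in V$. Thus the bound is attained for every $j$. ∎

**Remark 2.** The equality of the two outer terms in (2.6) is [1, Theorem 2.2]. The middle term solves that maximization problem explicitly, at the cost of computing the diagonal of $M^{-1}$. Attainment at some vertex of the parameter box is known in related settings; see [3] and [10, Proposition 2.3]. Here the $n+1$ vertices $e$ and $e-e_j$ suffice.

We turn to general P-matrices. The nonsingularity of $A_d$ in this case is due to Gabriel and Moré [4], and is reproved below. The bound (2.7) is obtained in [1] from a sign vector, three cases and a limit in $d$. We need only (2.1) and the index supplied by the Mathias–Pang constant $c(M)$.

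**Theorem 2.3** *Let $M$ be a P-matrix and $m=\max(1,\|M\|_\infty)$. Every $A_d$ is nonsingular, and*

$$\max_d\|A_d\|_\infty=m,\qquad\max_d\|A_d^{-1}\|_\infty\le\frac{m}{c(M)}=\frac{1+\|M\|_\infty}{c(M)}-\frac{\min(1,\|M\|_\infty)}{c(M)}. \tag{2.7}$$

*Furthermore, for every $x\in R^n$ and every $p$-norm,*

$$\frac{\|r(x)\|}{\max_d\|A_d\|}\le\|x-x^*\|\le\max_d\|A_d^{-1}\|\,\|r(x)\|. \tag{2.8}$$

*Proof* Let $\|z\|_\infty=1$ and $y=A_dz$. All the numbers $z_i$ and $(Mz)_i$ have modulus at most $m$. By (2.1), $\|A_d\|_\infty\le m$, and equality holds for $d=0$ or for $d=e$.

Choose $i$ with $z_i(Mz)_i\ge c(M)>0$. The two factors have the same sign and $y_i$ lies between them, so one of them has modulus at most $|y_i|$. The other has modulus at most $m$. Hence

$$c(M)\le m\,\|A_dz\|_\infty.$$

This proves nonsingularity and (2.7). The maxima exist by compactness, and (2.8) follows from (2.2). ∎

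Together, (2.7) and (2.8) give (1.3), (1.1) and every inequality of [1, Theorem 2.3]. For completeness we add the comparison of (1.4) with the Mathias–Pang coefficients. Its proof is a condensed form of the one in [1].

**Theorem 2.4** *Let $M$ be an H-matrix with positive diagonals and $G=\tilde M^{-1}$. For every $b>0$,*

$$\|G\max(\Lambda,I)\|_\infty+\|G\min(\Lambda,I)\|_\infty\le\mu(b).$$

*If $M$ is an M-matrix, the left side is also at most $(1+\|M\|_\infty)/c(M)$.*

*Proof* With $\lambda=\max_iM_{ii}$, the left side is at most

$$\|G\|_\infty\big(\max(\lambda,1)+\min(\lambda,1)\big)\le\|G\|_\infty(1+\|M\|_\infty).$$

From $Gb\ge(\min_ib_i)Ge>0$ we get $\max_i(Gb)_i\ge(\min_ib_i)\|G\|_\infty$. By (1.2), it follows that $\mu(b)\ge\|G\|_\infty(1+\|M\|_\infty)$.

If $M$ is an M-matrix, then $G=M^{-1}$. Since $c(M)\le\|Mz\|_\infty$ whenever $\|z\|_\infty=1$, we have $\|G\|_\infty\le1/c(M)$. ∎

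## 3 Examples

Both examples are computed exactly.

**Example 3.1** Let $M$ be the tridiagonal M-matrix with $2$ on the diagonal and $-1$ beside it. Its inverse satisfies

$$G_{jj}=\frac{j(n+1-j)}{n+1},\qquad(G^Te)_j=\frac{j(n+1-j)}{2}.$$

By (2.6),

$$\max_d\|A_d^{-1}\|_1=\frac12\max\left(n+1,\ \Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor\right).$$

For $n=400$ this is $20100$, in agreement with the numerical value in [1, Table 1]. The right side of (1.4) is $40200$.

**Example 3.2** The first equality in (2.6) does not extend to all H-matrices with positive diagonals. For

$$M=\begin{pmatrix}1&1/2\\-1/2&1\end{pmatrix}$$

we have

$$\max_d\|A_d^{-1}\|_1=\max_d\frac{1+\max(d_1,d_2)/2}{1+d_1d_2/4}=\frac32,\qquad\|G\max(S,I)\|_1=2.$$
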